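# One Constraint for One Environment: Generic Identifiability of Nonlinear ICA under Regular Jacobian Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider nonlinear independent component analysis with $d\ge 3$ sources and $k$ environments, where the Jacobian of the mixing lies in a manifold $M$ defined by $c$ polynomial equations, $1\le c\le d$. We impose explicit non-degeneracy conditions on $M$. They hold on a dense open part of the zero set of almost every system of degree at least two, but they exclude volume preserving maps and orthogonal coordinate transformations. For smooth models whose Taylor coefficients avoid an algebraic null set, identifiability is governed by the sum $c+k$. If $c+k\ge d+1$, the sources are identifiable up to permutation, scale and shift. In particular, $d$ constraints suffice without any auxiliary variable. If $c+k\le d-1$, there are compactly supported spurious solutions, even when the source distributions are known. If $c+k=d$, analytic models have local spurious solutions, and the global question remains open.

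## 1 Introduction

Independent Component Analysis (ICA) aims to recover independent sources from their mixture. This is possible for linear mixings (Comon, 1994) and impossible for general nonlinear ones (Hyvärinen & Pajunen, 1999). One remedy is to observe several environments, i.e., several values of an auxiliary variable. For $d$ sources, $2d+1$ sufficiently different environments are enough (Hyvärinen et al., 2019; see also Khemakhem et al., 2020). Another remedy is to constrain the Jacobian of the mixing. This has been studied for isometries (Horan et al., 2021), conformal maps (Buchholz et al., 2022), orthogonal columns (Gresele et al., 2021; Simon et al., 2026) and sparsity (Zheng et al., 2022).

Buchholz (2023) treats the constraint abstractly, as a condition $Df\in M$ for a manifold $M$, and asks whether combining constraints with environments gives new identifiability results. He shows by a flow construction that volume preservation together with $d-2$ environments is not enough. Based on a parameter count, he also doubts that higher derivatives at a point can restrict the Jacobian of a spurious solution. The closest later results concern zero patterns. Li et al. (2025) use sparsity to lower the number of environments, and Montagna & Locatello (2026) show that three environments suffice for Jacobians that are triangular up to permutation. We know of no result for general $M$.

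Here we determine the exchange rate between the two remedies: one scalar constraint is worth one environment. Let $M$ have codimension $c$ with $1\le c\le d$, where $d\ge3$, and let there be $k$ environments. For generic models we prove the following.

| Range | Assumptions | Conclusion |
|---|---|---|
| $c+k\ge d+1$ | $M$ regular | identifiable, locally and globally (Theorem 1) |
| $c+k\le d-1$ | $M$ curved | compactly supported spurious solutions (Theorem 2) |
| $c+k\le d$ | $M$ regular, model analytic | local spurious solutions (Theorem 3) |

The terms *regular* and *curved* denote conditions on the first two derivatives of the defining equations. Typical nonlinear equations satisfy them outside a lower dimensional subset, which we remove from $M$. The case $c=d$, $k=1$ concerns unconditional ICA. It gives generically identifiable classes whose analytic members depend locally on $d$ free functions of $d-1$ variables.

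Our tools are symbol modules from the formal theory of differential equations (Bryant et al., 1991), Gromov's idea for inverting underdetermined operators (Gromov, 1986, Section 2.3.8), and the Nash–Moser theorem (Hamilton, 1982).

Section 2 defines the models and the non-degeneracy conditions. Section 3 proves identifiability, and Section 4 constructs spurious solutions. Proofs of auxiliary results are in the appendices.

**Notation** We write $\langle\cdot,\cdot\rangle$ for the Frobenius product, $S=\mathbb R[\xi_1,\dots,\xi_d]$, and $\mathbb R(\xi)$ for the fraction field of $S$. For a finitely generated graded $S$-module $P$, we denote its part of degree $j$ by $P_j$ and its Krull dimension by $\operatorname{Kdim}P$. Thus $\sum_{j\le r}\dim P_j$ grows like $r^{\operatorname{Kdim}P}$ if $P\neq0$. We use standard facts from commutative algebra (Eisenbud, 1995) and on semialgebraic sets (Bochnak et al., 1998).

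## 2 Setting

Fix $d\ge3$, $1\le c\le d$ and $k\ge1$, and put $w=d-c$. Let $\Phi:\mathbb R^{d\times d}\to\mathbb R^c$ be polynomial, and let $M$ be a nonempty, relatively open, semialgebraic subset of $\{A\in \mathrm{GL}(d)\mid\Phi(A)=0\}$. A *model* $(f,p)$ generates data by

$$x=f(s),\qquad s\sim p_u(s)=\prod_i p_{u,i}(s_i),\qquad u=0,\dots,k-1 .\tag{1}$$

Here the $p_u$ are smooth positive densities on a product $\Omega$ of open intervals, and $f:\Omega\to\mathbb R^d$ is a smooth diffeomorphism onto its image with $Df\in M$ everywhere.

**Definition 1.** Models $(f,p)$ and $(g,q)$ are *equivalent* if $f$ and $g$ have the same image and $f_*p_u=g_*q_u$ for all $u$. The model $(f,p)$ is *identifiable* if, for every equivalent model, $h=g^{-1}\circ f$ is a permutation composed with a coordinate-wise reparametrization.

For equivalent models, $h$ solves

$$Df\,(Dh)^{-1}\in M,\qquad p_0=q_0(h)\,|\det Dh|,\qquad \frac{p_u}{p_0}=\frac{q_u}{q_0}(h)\quad(u\ge1).\tag{2}$$

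A *local solution* at a point is a germ of a smooth diffeomorphism $h$ that solves (2) for some smooth positive product functions $q_u$. We put $\ell_u=\ln(p_u/p_0)$ for $u\geq1$.

### 2.1 Regular and curved constraints

For $A\in M$ and $1\le j\le c$ define

$$n_j=\nabla\Phi_j(A)A^\top,\qquad H_j(\tau,\tau')=D^2\Phi_j(A)[\tau A,\tau'A].$$

Let $N(A)=\operatorname{span}(n_1,\dots,n_c)$ and $T(A)=N(A)^\perp$. When the $n_j$ are independent, the tangent space of $M$ is $T(A)A$. Given independent vectors $\lambda=(\lambda_1,\dots,\lambda_w)$, consider the polynomial

$$\Delta(\xi)=\det(n_1\xi,\dots,n_c\xi,\lambda_1,\dots,\lambda_w).$$

If $c<d$ and $\Delta\ne0$, there are unique rational functions $y_j,\rho_u$ with

$$\xi=\sum_j y_j(\xi)\,n_j\xi+\sum_u\rho_u(\xi)\,\lambda_u ,\tag{3}$$

and we set $\Theta(A,\lambda)=(\rho_1,\dots,\rho_w)$. If $c=d$, then $\lambda$ is empty and we let $\Theta$ be the line spanned by $\Delta$, a point of a projective space. In both cases $\Theta$ depends on $A$ only through $N(A)$. Informally, it records how the observed densities respond to a rapid oscillation of $f$ that respects the constraint. We write $\partial\Theta_A(\tau)$ for its derivative at $A$ in the direction $\tau A$.

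**Definition 2.** We call $M$ *regular* if the following hold for all $A\in M$ and all independent $\lambda_1,\dots,\lambda_w\in\mathbb C^d$.

- **(R1)** If $c<d$, then $\Delta\neq0$ and the maximal minors of $(n_1\xi,\dots,n_c\xi)$ have no common factor. If $c=d$, then $\Delta$ is irreducible over $\mathbb C$ and $\mathrm{Id}\notin N(A)$.
- **(R2)** The map $\partial\Theta_A$ is injective on $T(A)\otimes\mathbb C$.

For $c\le d-2$, we call $M$ *curved* if for every $A\in M$ there are $\lambda_1,\dots,\lambda_{w-2}\in\mathbb R^d$ such that the polynomials

$$H_j\big(\beta(\xi)\xi^\top,\beta(\xi)\xi^\top\big),\qquad j=1,\dots,c,\tag{4}$$

are linearly independent. Here $\beta(\xi)$ is the cross product of the $d-1$ vectors $n_1\xi,\dots,n_c\xi,\xi,\lambda_1,\dots,\lambda_{w-2}$.

**Proposition 1.** *Fix $D\ge2$. For almost every $\Phi$ of degree at most $D$, the set $\{A\in\mathrm{GL}(d)\mid\Phi(A)=0\}$ is empty or a manifold of codimension $c$. After removing an algebraic subset of lower dimension, it is regular, and it is also curved if $c\le d-2$.*

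**Example 1.** Consider residual maps whose residual has a Jacobian of fixed norm $0<\varepsilon<1/\sqrt5$:

$$M=\{\mathrm{Id}+E\mid \|E\|_F=\varepsilon,\ E\text{ is invertible and not a multiple of }\mathrm{Id}\}.$$

This constraint has $c=1$ and is regular and curved.

Both statements are proved in Appendix A. On the other hand, (R2) fails if $M$ is invariant under right multiplication by a group of positive dimension, because $N$ is constant on its orbits. Our theorems therefore do not cover volume preserving maps or orthogonal coordinate transformations.

### 2.2 Generic models

The *$r$-jet* of a model at a point consists of the Taylor coefficients of $f$ of degrees $1,\dots,r$ and those of the $p_{u,i}$ of degrees $0,\dots,r$. Let $J^r$ be the set of all such tuples for which $Df\in M$ and $p_{u,i}>0$ at the point, and the Taylor coefficients of $\Phi(Df)$ of degree less than $r$ vanish. Define the graded module

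$$K(A)=(Sa_1\oplus\dots\oplus Sa_d)\big/\big(a^\top n_1\xi,\dots,a^\top n_c\xi\big),\qquad\deg a_i=0 .$$

Its part $K(A)_1$ is dual to $T(A)$, with $a_i\xi_l$ corresponding to the entry $\tau_{il}$.

**Lemma 1.** *Let $M$ be regular or curved. Then $\dim K_j$ does not depend on $A$, the equations defining $J^r$ have independent differentials, and $J^r$ is a manifold of dimension $\sum_{j=1}^r\dim K_j+kd(r+1)$. Every element of $J^r$ is the jet of an analytic model.*

The proof is in Appendix B.1.

**Definition 3.** A statement holds *at generic points* if there are $r$ and a polynomial $\Gamma$, depending only on $M$ and $k$, with two properties. The zero set of $\Gamma$ has measure zero in $J^r$. The statement holds for every model and every point at which $\Gamma$ does not vanish on the $r$-jet.

The generic points of a model form an open set. For an analytic model they are dense as soon as there is one. A semialgebraic set has the same dimension as its Zariski closure, so in a proof we may discard finitely many semialgebraic subsets of $J^r$ of lower dimension.

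## 3 Identifiability from Higher Derivatives

**Theorem 1.** *Let $M$ be regular and $c+k\ge d+1$. At generic points, every local solution $h$ is affine and $Dh$ is a scaled permutation matrix. Consequently, a model whose generic points are dense is identifiable, even up to permutation, scale and shift. This includes every analytic model with one generic point.*

We first show that a generic model cannot satisfy additional equations which restrict its highest derivatives. We then apply this principle repeatedly, each time adding the equation just obtained.

### 3.1 Counting Taylor coefficients

An *augmented system* consists of $\Phi(Df)=0$ and finitely many further differential equations. These involve the model, an unknown vector function $v(s)$, and possibly $kd$ unknown functions of one variable. We fix a shift $e\in\{0,1\}$. Each equation is assigned an order $o$ that bounds the derivatives in it, with derivatives of $v$ bounded by $o-e$.

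An *$r$-jet of a solution* consists of Taylor coefficients at $s=0$, up to degree $r-e$ for $v$ and up to degree $r$ otherwise, such that each equation holds up to degree $r-o$. By translation we normalize $f(0)=0$, and also $v(0)=0$ if $e=0$. We only use systems for which these are rational equations on an open semialgebraic set of coefficients.

Fix such a jet and let $A=Df(0)$. Perturb $f$ and $v$ by homogeneous polynomials in $x=As$ of degrees $j$ and $j-e$. To first order, an equation of order $o$ changes by a series with no terms of degree below $j-o$. The term of degree $j-o$ is a constant coefficient operator applied to the perturbation.

Replacing $\partial_x$ by $\xi$ turns these operators into relations among generators $a_i$ of degree $0$, for $f$, and generators of degree $e$, for $v$. The resulting graded module $P$ is the *symbol module*. By duality, $\dim P_j$ is the dimension of the space of perturbations of degree $j$ annihilated by the operators. There is a natural map $\iota:K(A)\to P$.

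**Lemma 2.** *Let $M$ be regular or curved, and fix an augmented system. For all large $r$, the model jets that extend to an $r$-jet of a solution with*

$$\operatorname{Kdim}\ker\iota>\max(1,\operatorname{Kdim}\operatorname{coker}\iota)\tag{5}$$

*lie in a semialgebraic subset of $J^r$ of lower dimension.*

**Lemma 3.** *Assume (R1). The annihilator of each nonzero element of $K(A)$ is $0$ if $c<d$, and $(\Delta)$ if $c=d$. Moreover, there are linear forms $x_1,x_2\in S_1$ that form a regular sequence on $K(A)$.*

Both lemmas are proved in Appendix B.2.

### 3.2 A relation between the two Jacobians

By ignoring environments we may assume $k=w+1$. We view (2) as an augmented system with $v=h$ and $e=0$, whose three types of equations have orders $1$, $1$ and $0$. Write

$$A=Df,\qquad A'=Df\,(Dh)^{-1},\qquad\lambda_u=A^{-\top}\nabla\ell_u\ \ (u\ge1),\qquad \lambda_0=A^{-\top}\nabla\ln p_0 .$$

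For fixed $A$, the vectors $\lambda_u$ range freely over $\mathbb R^d$. So at generic points $\lambda_1,\dots,\lambda_w$ are independent, and

$$n\lambda_u\neq0\qquad\text{for all }0\ne n\in N(A)\text{ and }0\le u\le w.\tag{6}$$

To compute the symbol, take $\delta f=X(As)$ and $\delta h=A'^{-1}(X-Y)(As)$, with $A,A'$ evaluated at the base point. To leading order,

$$\delta A=DX\,A,\qquad\delta A'=DY\,A',\qquad\delta\ln|\det Dh|=\operatorname{Div}(X-Y),\qquad\delta\ln\tfrac{q_u}{q_0}(h)=\lambda_u^\top(X-Y).$$

Denoting the generators of $K(A')$ by $a'$, we obtain

$$P=\big(K(A)\oplus K(A')\big)\Big/\Big(\xi^\top(a-a'),\ \lambda_1^\top(a-a'),\dots,\lambda_w^\top(a-a')\Big).\tag{7}$$

**Lemma 4.** *Consider (2), or a fixed system obtained by adding equations to it. At generic points, $\iota$ is injective for every $r$-jet of a solution, and*

$$\Theta(A,\lambda)=\Theta(A',\lambda).\tag{8}$$

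*Proof.* Primes denote objects formed at $A'$. The cokernel of $\iota$ is a quotient of $K(A')/(\xi^\top a',\lambda_1^\top a',\dots,\lambda_w^\top a')$.

If $c<d$, this module is annihilated by $\Delta'\ne0$, so its dimension is at most $d-1$. If $c=d$, the localization of $K(A')$ at the prime $(\Delta')$ has length one. The element $\xi^\top a'$ is nonzero there, by $\mathrm{Id}\notin N(A')$ and Lemma 3. So the dimension is at most $d-2$.

By Lemma 3, a nonzero kernel has dimension $d$ in the first case and $d-1\ge2$ in the second. This would give (5), so Lemma 2 shows that $\iota$ is injective.

If $c<d$, equation (3) gives $\xi^\top a=\sum_u\rho_u\lambda_u^\top a$ over $\mathbb R(\xi)$, and likewise for $a'$. By (7), $\sum_u(\rho_u-\rho_u')\lambda_u^\top a$ vanishes in $P\otimes\mathbb R(\xi)$. The elements $\lambda_u^\top a$ form a basis of $K(A)\otimes\mathbb R(\xi)$, so $\rho=\rho'$.

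If $c=d$, then $\Delta'\,\xi^\top a=\Delta'\,\xi^\top a'=0$ in $P$, hence in $K(A)$. Since $\xi^\top a\neq0$, Lemma 3 shows that $\Delta$ divides $\Delta'$. Both have degree $d$, which proves (8). $\square$

### 3.3 Proof of Theorem 1

Let $h$ be a local solution at a generic point. Nearby points are generic too, so (8) holds on a neighborhood.

*Step 1: Adding (8) to the system.* For $c<d$ we clear denominators and compare coefficients in $\xi$. For $c=d$ we require the coefficient vectors of $\Delta,\Delta'$ to have vanishing wedge product. This expresses (8) by finitely many equations of order one. We add them to (2) and let $P$ be the new symbol module. By Lemma 4, at generic points we may regard $K=K(A)$ as a submodule of $P$.

The dual $V$ of $P_1$ consists of the pairs $(\tau,\tau')\in T(A)\times T(A')$ with

$$\operatorname{Tr}\tau=\operatorname{Tr}\tau',\qquad\tau^\top\lambda_u=\tau'^\top\lambda_u\ \ (1\le u\le w),\qquad\partial\Theta_A(\tau)-\partial\Theta_{A'}(\tau')=\Xi(\tau^\top\lambda).\tag{9}$$

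Here $\Xi=D_\lambda\Theta(A,\lambda)-D_\lambda\Theta(A',\lambda)$, and we used $\delta\lambda_u=-\tau^\top\lambda_u$. Note that $\Xi=0$ if $c=d$ or $N(A)=N(A')$.

The projection $V\to T(A)$ is onto because $\iota$ is injective. It is injective by (R2) at $A'$. Hence $P_1=K_1$.

*Step 2: The form of $V$.* Take $x_1,x_2$ from Lemma 3. The elements $x_1a_i'$ and $x_2a_i'$ lie in $K$ and satisfy $x_2(x_1a'_i)=x_1(x_2a'_i)$. Since the sequence is regular, $x_1a_i'=x_1b_i$ for some $b_i\in K_0$. For any linear form $x$, the element $x(a'_i-b_i)$ lies in $K$ and is annihilated by $x_1$, so it vanishes. Writing $b=Ga$ with a real matrix $G$, we conclude that

$$\xi_l(a'-Ga)=0\ \text{ in }P\text{ for all }l,\qquad\text{i.e.,}\qquad V=\{(\tau,G\tau)\mid\tau\in T(A)\}.\tag{10}$$

The trace condition in (9) now says that $n=(G-\mathrm{Id})^\top$ belongs to $N(A)$.

We compare this with the actual derivatives $\tau_i=(\partial_iA)A^{-1}\in T(A)$ and $\tau_i'=(\partial_iA')A'^{-1}\in T(A')$. From $Dh=A'^{-1}A$ we get

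$$\partial_iDh=A'^{-1}(\tau_i-\tau_i')A,\qquad\partial_i\ln|\det Dh|=\operatorname{Tr}(\tau_i-\tau'_i).\tag{11}$$

If $\Xi=0$, differentiating (8) gives $\partial\Theta_A(\tau_i)=\partial\Theta_{A'}(\tau_i')$. Then (9), (10) and (R2) imply

$$\tau_i'=G\tau_i.\tag{12}$$

*Step 3: The case $c<d$.* By (7) and (10), $x_1(n\lambda_1)^\top a=0$ in $K$. Thus $n\lambda_1=0$, and (6) gives $G=\mathrm{Id}$. It follows that $T(A)=T(A')$, so $\Xi=0$. Now (11) and (12) give $D^2h=0$.

*Step 4: The case $c=d$.* Here (12) holds directly. Together with (9) and (11), it shows that $\det Dh$ is constant near a generic point. Therefore $h$ also satisfies the equation of order zero

$$p_0(s)/p_0(0)=q_0(h(s))/q_0(h(0)).$$

Adding it to the system adds the relation $\lambda_0^\top(a-a')$ to $P$. By Lemma 4, $K$ still injects at generic points. So (10) gives $x_1(n\lambda_0)^\top a=0$ in $K$. As before, (6) gives $G=\mathrm{Id}$, and $D^2h=0$.

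*Step 5: The linear problem.* We have shown $D^2h=0$ at all generic points, so $Dh=B$ is locally constant. We finish with the standard third order argument from linear ICA. Let $\alpha_i=(\ln p_{0,i})'''$, which is nonzero at generic points, and $\alpha'_j=(\ln q_{0,j})'''\circ h_j$. Differentiate $\ln p_0=\ln q_0(h)+\mathrm{const}$ three times and contract with $v\in\mathbb R^d$:

$$\operatorname{Diag}(\alpha_iv_i)=B^\top\operatorname{Diag}\big(\alpha_j'(Bv)_j\big)B .$$

Take determinants. By unique factorization of polynomials in $v$, the forms $(Bv)_j$ are nonzero multiples of the $v_i$ in some order. So $B$ is a scaled permutation matrix.

If generic points are dense and $h=g^{-1}\circ f$, then $D^2h=0$ on the connected set $\Omega$ by continuity. The global statement follows. $\square$

### 3.4 Takeaway

The second order count in Appendix A of Buchholz (2023) compares $k(d-1)$ with $\dim M=d^2-c$. It values a constraint at about $1/d$ of an environment. However, a constraint can be differentiated as often as a density equation, and at high order both yield asymptotically the same number of conditions. Lemma 4 uses finitely many derivatives at a single point. By (R2), the solutions $A'$ of (8) form a discrete semialgebraic set. So in the setting of Theorem 1, a pointwise argument already confines $Dh$ to finitely many values.

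## 4 Spurious Solutions

We now extend the flow construction from volume preservation to all curved constraints.

**Theorem 2.** *Let $M$ be curved and $c+k\le d-1$. Let $s_0$ be a generic point of a smooth model $(f,p)$, and let $U$ be a neighborhood of $s_0$. Then there is a smooth family of pairwise distinct diffeomorphisms $h_t$ of $\Omega$, $|t|<t_0$, equal to the identity outside $U$, such that*

$$D(f\circ h_t)\in M,\qquad (h_t)_*p_u=p_u\quad\text{for all }u.$$

*For $t\ne0$, the map $h_t$ is not a permutation composed with a coordinate-wise map. Thus one generic point makes the model non-identifiable, even given the source distributions.*

We may assume $k=w-1$. Otherwise we add environments, which only strengthens the conclusion. By Fubini's theorem their jets can be fixed so that the exceptional set remains a null set.

### 4.1 The linearized constraint

We use the coordinates from the proof of Lemma 4 in Buchholz (2023). At a generic point, the functions $y=(\ell_1,\dots,\ell_{k-1})$ have independent gradients. Complete them by $z=(z_1,\dots,z_m)$, where $m=d-k+1$. Replacing $z_1$ by a suitable integral, we achieve $p_0\,ds=\omega\wedge dy$, with $\omega=dz_1\wedge\dots\wedge dz_m$ and $dy=d\ell_1\wedge\dots\wedge d\ell_{k-1}$. A map

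$$h(z,y)=(z+\zeta(z,y),\,y)\tag{13}$$

preserves all $p_u$ if it preserves $\omega$ on each fiber $\{y=\mathrm{const}\}$.

For an $(m-2)$-form $\chi$, define the vector field $X_\chi$ by $X_\chi\lrcorner\,(p_0\,ds)=d\chi\wedge dy$. Terms of $\chi$ containing some $d\ell_u$ do not contribute, and we always discard them. Then $X_\chi$ is tangent to the fibers and $X_\chi\lrcorner\,\omega=d_z\chi$. The linearized constraint at a map $g$ is

$$L_gX=D\Phi(Dg)[D(Dg\,X)],\qquad\mathcal D_g\chi=L_gX_\chi .$$

**Lemma 5.** *Near a generic point, and for all smooth $g$ sufficiently $C^r$-close to $f$, there are a linear differential operator $\mathcal E_g$ and a bilinear differential operator $Q_g$ such that*

$$\mathcal D_g\mathcal E_g\phi=\phi+Q_g(\Phi(Dg),\phi).\tag{14}$$

*Their coefficients are smooth functions of $s$ and finitely many derivatives of $g$. Moreover, every small ball around the point contains the support of some $\chi$ with $\mathcal D_f\chi=0$ and $X_\chi\neq0$.*

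The proof is in Appendix B.3. The flow of this $X_\chi$ preserves the densities, but it satisfies the constraint only to first order in time. We correct it using the following result.

**Implicit function theorem with quadratic error** (Hamilton, 1982, Theorem III.3.3.1). *Let $\mathcal A(t,\varphi)$ be a smooth tame map between tame Fréchet spaces, defined near $(0,0)$, with $\mathcal A(0,0)=0$. Suppose there are smooth tame maps $\mathcal V(t,\varphi)\phi$, linear in $\phi$, and $\mathcal Q(t,\varphi)\{\cdot,\cdot\}$, bilinear, such that*

$$D_\varphi\mathcal A\,\mathcal V\phi=\phi+\mathcal Q\{\mathcal A,\phi\}.$$

*Then for small $t$ the equation $\mathcal A(t,\varphi)=0$ has a solution that depends smoothly on $t$ and lies in any prescribed neighborhood of $0$.*

The space $C_0^\infty(\bar B)$ of smooth functions on a closed ball that vanish to infinite order at the boundary is tame, and nonlinear differential operators are smooth tame maps (Hamilton, 1982, Sections II.1.3 and II.2.2).

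### 4.2 Proof of Theorem 2

Take a small closed coordinate ball $\bar B\subset U\cap\Omega$ around $s_0$. The unknown is $\varphi=(\zeta,\eta)$, with components in $C_0^\infty(\bar B)$, where $\zeta$ defines $h$ by (13) and $\eta$ is an $(m-2)$-form on the fibers. Put $\alpha=z_1\,dz_2\wedge\dots\wedge dz_m$ and $g=f\circ h$. With pullbacks taken on the fibers, define

$$\Psi(\varphi)=(\Psi_1,\Psi_2)=\big(h^*\alpha-\alpha-d_z\eta,\ \Phi(Dg)\big).$$

Both parts have components in $C_0^\infty(\bar B)$, and $\Psi(0)=0$. Since $h^*\omega=\omega+d_z\Psi_1$, a small zero of $\Psi$ gives a diffeomorphism that preserves all $p_u$ and satisfies $Dg\in M$.

Write a variation of $h$ as $Dh\,X$, with $X$ tangent to the fibers. Cartan's formula gives

$$\delta\Psi_1=X\lrcorner\,\omega+X\lrcorner\,d_z\Psi_1+d_z(X\lrcorner\,h^*\alpha-\delta\eta),\qquad\delta\Psi_2=L_gX .$$

Given $\phi=(\phi_1,\phi_2)$, define $X'$ by $X'\lrcorner\,\omega=\phi_1$, and let $\mathcal V\phi$ be the variation with

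$$\chi=\mathcal E_g(\phi_2-L_gX'),\qquad X=X'+X_\chi,\qquad\delta\eta=\chi+X\lrcorner\,h^*\alpha .$$

By (14),

$$D\Psi\,\mathcal V\phi=\phi+\big(X\lrcorner\,d_z\Psi_1,\ Q_g(\Psi_2,\phi_2-L_gX')\big)=:\phi+\mathcal Q\{\Psi,\phi\}.\tag{15}$$

The maps $\Psi,\mathcal V,\mathcal Q$ are differential operators, hence smooth and tame.

It remains to force a nontrivial solution. The form $\chi$ from the last part of Lemma 5 gives $v_0=(X_\chi,\chi+X_\chi\lrcorner\,\alpha)\in\ker D\Psi(0)$. Let $\pi(\varphi)$ be a multiple of one component of $\zeta$ at one point, chosen so that $\pi(v_0)=1$. Set

$$\mathcal A(t,\varphi)=(\Psi(\varphi),\pi(\varphi)-t),\qquad v=v_0-\mathcal V\,D\Psi\,v_0 .$$

Then $\pi(v)\ne0$ for small $\varphi$, and $D\Psi\,v=-\mathcal Q\{\Psi,D\Psi\,v_0\}$ by (15). Therefore

$$(\phi,\sigma)\mapsto\mathcal V\phi+\frac{\sigma-\pi(\mathcal V\phi)}{\pi(v)}\,v$$

is a smooth tame right inverse of $D_\varphi\mathcal A$, up to an error that is bilinear in $\Psi$ and $(\phi,\sigma)$. Hamilton's theorem gives zeros $\varphi_t$ of $\Psi$ with $\pi(\varphi_t)=t$.

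The corresponding maps $h_t$ are pairwise distinct, and $h_t\ne\mathrm{id}$ for $t\ne0$. A permutation composed with a coordinate-wise map that equals the identity outside a compact subset of $\Omega$ is the identity. This proves the last claim. $\square$

### 4.3 Local spurious solutions

**Theorem 3.** *Let $M$ be regular and $c+k\le d$. At a generic point of an analytic model there is an analytic local solution, with $q=p$, whose Jacobian at the point is not a scaled permutation matrix.*

*Proof.* By adding analytic environments we may assume $k=w$, so $m=c+1$. Where $\mathrm{Id}\in N(A)$, equation (3) gives $\Theta=0$. By (R2) this set has no interior in $M$, and we discard it. Elsewhere $\xi^\top a\neq0$ in $K(A)$, so $\xi,n_1\xi,\dots,n_c\xi$ are independent over $\mathbb R(\xi)$ by Lemma 3. Hence at a generic point $s_0$ there is $\xi\in\mathbb R^d$ with

$$\det(\xi,n_1\xi,\dots,n_c\xi,\lambda_1,\dots,\lambda_{k-1})\ne0.\tag{16}$$

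For $h$ as in (13), consider the equations $\det(\mathrm{Id}+D_z\zeta)=1$ and $\Phi(D(f\circ h))=0$. They form an analytic first order system of $m$ equations in $m$ unknowns, solved by $\zeta=0$. Its symbol maps a vector $a$ orthogonal to all $\lambda_u$, $u\geq1$, to $(a^\top\xi,a^\top n_1\xi,\dots,a^\top n_c\xi)$. By (16), the hyperplane through $s_0$ with normal $A^\top\xi$ is non-characteristic.

The Cauchy–Kowalevski theorem gives solutions with $h(s_0)=s_0$, with $Dh(s_0)$ near $\mathrm{Id}$, and with arbitrary small tangential derivatives of $\zeta$ at $s_0$. These are $(d-1)m>d$ free parameters. Scaled permutation matrices near $\mathrm{Id}$ are diagonal and have only $d$ parameters. So for a suitable choice, $h^{-1}$ is the required local solution. $\square$

### 4.4 Takeaway

For regular constraints and generic analytic models, Theorems 1 and 3 show that local information determines the sources exactly when $c+k\ge d+1$. If the constraint is also curved, Theorem 2 shows that global arguments can lower this threshold by at most one. Its range $c+k\le d-1$ agrees with the bound $k\le d-2$ that Buchholz (2023) obtained for the single constraint $|\det Df|=1$.

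## 5 Conclusion

For non-degenerate constraints and generic models, a scalar condition on the Jacobian and an additional environment have the same effect on the identifiability threshold. In particular, $d$ regular conditions give generic identifiability from a single distribution while leaving an infinite dimensional function class. We have not decided global identifiability on the line $c+k=d$, and we have not treated constraints with continuous symmetries in Theorem 1.

## References

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

R. Bryant, S.-S. Chern, R. Gardner, H. Goldschmidt, and P. Griffiths. *Exterior Differential Systems*. Springer, 1991.

S. Buchholz. Some remarks on identifiability of independent component analysis in restricted function classes. *TMLR*, 2023.

S. Buchholz, M. Besserve, and B. Schölkopf. Function classes for identifiable nonlinear independent component analysis. *NeurIPS*, 2022.

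P. Comon. Independent component analysis, a new concept? *Signal Processing*, 36, 1994.

D. Eisenbud. *Commutative Algebra with a View Toward Algebraic Geometry*. Springer, 1995.

L. Gresele, J. von Kügelgen, V. Stimper, B. Schölkopf, and M. Besserve. Independent mechanism analysis, a new concept? *NeurIPS*, 2021.

M. Gromov. *Partial Differential Relations*. Springer, 1986.

R. Hamilton. The inverse function theorem of Nash and Moser. *Bull. Amer. Math. Soc.*, 7, 1982.

D. Horan, E. Richardson, and Y. Weiss. When is unsupervised disentanglement possible? *NeurIPS*, 2021.

A. Hyvärinen and P. Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 12, 1999.

A. Hyvärinen, H. Sasaki, and R. Turner. Nonlinear ICA using auxiliary variables and generalized contrastive learning. *AISTATS*, 2019.

I. Khemakhem, D. Kingma, R. Monti, and A. Hyvärinen. Variational autoencoders and nonlinear ICA: A unifying framework. *AISTATS*, 2020.

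Z. Li, S. Fan, Y. Zheng, I. Ng, S. Xie, G. Chen, X. Dong, R. Cai, and K. Zhang. Synergy between sufficient changes and sparse mixing procedure for disentangled representation learning. *ICLR*, 2025.

F. Montagna and F. Locatello. Causal learning with the invariance principle. arXiv:2605.13589, 2026.

M. C. Simon, P. Frossard, and C. De Vleeschouwer. Unsupervised disentanglement without compromises: How functional orthogonality enforces identifiability. arXiv:2606.21385, 2026.

Y. Zheng, I. Ng, and K. Zhang. On the identifiability of nonlinear ICA: Sparsity and beyond. *NeurIPS*, 2022.

## A Typical Constraints Are Regular and Curved

The derivative of $n_j$ in the direction $\tau A$ is $\delta n_j=H_j(\tau)+n_j\tau^\top$, where the matrix $H_j(\tau)$ represents $H_j(\tau,\cdot)$. For $c<d$, differentiating (3) shows that

$$\partial\Theta_A(\tau)=0\iff\sum_jy_j\,\delta n_j\,\xi\in\operatorname{span}_{\mathbb C(\xi)}(n_1\xi,\dots,n_c\xi).\tag{17}$$

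*Proof of Proposition 1.* The conditions in Definition 2 depend only on the tuple $(n_j,H_j)_j$. The tuples violating them form a Zariski closed set. Indeed, reducibility and the existence of a common factor are closed conditions. The quantifiers over $\lambda$ and $\tau$ in (R1) and (R2) range over a complex Grassmannian and a projective space, and projections along these are closed maps. Finally, the dependence of (4) for all $\lambda$ is a system of polynomial identities. We show that each condition can be satisfied.

*Condition (R1) for $c<d$.* Let $(n_1\xi,\dots,n_c\xi)$ be the classical band matrix whose $(i,j)$ entry is $\xi_{i-j+1}$ if $0\le i-j\le w$, and zero otherwise. Give $\xi_l$ the weight $l^2$. By the rearrangement inequality, the unique term of least weight in the minor with rows $i_1<\dots<i_c$ is $\prod_j\xi_{i_j-j+1}$. This monomial determines the rows, so the minors are linearly independent. Laplace expansion gives $\Delta\ne0$ for all independent $\lambda$. Two of the minors are $\xi_1^c$ and $\xi_{w+1}^c$, so there is no common factor.

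*Condition (R1) for $c=d$.* Take the diagonal matrix with entries $\xi_1+i\xi_2$, $i=1,\dots,d$, and add $\xi_3$ times the matrix of a $d$-cycle. Its determinant $\prod_i(\xi_1+i\xi_2)\pm\xi_3^d$ is irreducible by Eisenstein's criterion. The condition $\mathrm{Id}\notin N$ clearly holds generically.

*Condition (R2).* Take generic real $n_j$. For $c<d$, the tuple $(\mathrm{Id},n_2,\dots,n_c)$ then also satisfies (R1), because (R1) is invariant under $n_j\mapsto n_jn_1^{-1}$. By Cramer's rule, $y_1\ne0$ for all $\lambda$.

Let $H_1=t\langle\cdot,\cdot\rangle$ and $H_j=0$ for $j>1$. As $t\to\infty$, the map $t^{-1}\partial\Theta_A$ tends to the derivative of $\Theta$ in the direction $\delta n_1=\tau$, with the other $n_j$ fixed. By compactness of the Grassmannian, it suffices to show that this limit is injective on $T\otimes\mathbb C$.

Let $\tau$ be in its kernel. If $c<d$, then (17) shows that $a^\top\tau\xi$ is a torsion element of $K\otimes\mathbb C$. Lemma 3, which also holds over $\mathbb C$, gives $\tau\in N\otimes\mathbb C$. If $c=d$, then $\det((\tau-\kappa n_1)\xi,n_2\xi,\dots,n_d\xi)=0$ for some $\kappa\in\mathbb C$. The maximal minors of $(n_2\xi,\dots,n_d\xi)$ have no common factor, since it would be a proper factor of $\Delta$. The torsion argument, applied to $n_2,\dots,n_d$, again gives $\tau\in N\otimes\mathbb C$. In both cases $\tau=0$, because $N$ is real and $T=N^\perp$.

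*Curvature.* Choose $n_j$ and $\lambda$ with $\beta\ne0$, and independent vectors $\xi^1,\dots,\xi^c$ with $\beta(\xi^l)\ne0$. The matrices $\beta(\xi^l)(\xi^l)^\top$ are independent. So there are quadratic forms $H_j$ taking the values $\delta_{jl}$ on them, and then the polynomials (4) are independent.

Thus the bad tuples form a proper algebraic set. For fixed invertible $A$, the map $\Phi\mapsto(n_j,H_j)_j$ on $\{\Phi\mid\Phi(A)=0\}$ is linear and onto, since $D\ge2$. Hence the bad pairs $(\Phi,A)$ with $\Phi(A)=0$ have codimension greater than $c$ among all pairs. For almost every $\Phi$, the bad matrices therefore have dimension less than $d^2-c$. By Sard's theorem, $0$ is a regular value of almost every $\Phi$. $\square$

*Proof for Example 1.* Take $\Phi=\frac12(\|A-\mathrm{Id}\|_F^2-\varepsilon^2)$. The matrix $n=EA^\top$ is invertible, which gives (R1). By (17) and Lemma 3, $\partial\Theta_A(\tau)=0$ means $\delta n=\kappa n$ for a scalar $\kappa$. This linear equation has real coefficients, so it suffices to consider real solutions. With $Z=\tau A$, which is orthogonal to $E$, it reads

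$$Z-\kappa E=\kappa EE^\top-ZE^\top-EZ^\top .$$

The left side has norm $\nu=(\|Z\|_F^2+\kappa^2\varepsilon^2)^{1/2}$, and the right side has norm at most $\sqrt5\,\varepsilon\nu$. So $Z=0$, and (R2) holds.

If $n=E+EE^\top$ were a multiple of $\mathrm{Id}$, then $E$ would be symmetric. It would then be a multiple of $\mathrm{Id}$, because $t\mapsto t+t^2$ is injective for $|t|<1/2$. This case is excluded, so $\beta\ne0$ for suitable $\lambda$. The polynomial (4) equals $|\beta|^2|A^\top\xi|^2\neq0$. $\square$

## B Proofs

### B.1 Proof for Section 2

*Proof of Lemma 1.* Under either assumption, the vectors $n_j\xi$ are independent over $\mathbb R(\xi)$. Hence the sequence

$$0\to S(-1)^c\to S^d\to K(A)\to0\tag{18}$$

is exact, and it determines $\dim K_j$. The part of $\Phi(Df)$ of degree $j-1$ depends only on the coefficients of $f$ up to degree $j$. Its derivative with respect to those of degree $j$ is $X\mapsto(\langle n_l,DX\rangle)_l$. This map is dual to the injection in (18), so it is onto, with kernel of dimension $\dim K_j$. This gives the independence of the differentials and the dimension of $J^r$.

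Given an element of $J^r$, choose $\xi$ with $n_1\xi,\dots,n_c\xi$ independent, and choose $c$ rows in which they remain independent. Set the other components of $f$ equal to their Taylor polynomials. For the chosen components, $\Phi(Df)=0$ is a determined system, and the hyperplane with normal $A^\top\xi$ is non-characteristic. Solve it by the Cauchy–Kowalevski theorem, with the Taylor polynomials as Cauchy data. The remaining coefficients are determined recursively by the equation, so the solution has the given jet.

Finally, restrict to a small box. Let $p_{u,i}$ be its Taylor polynomial plus the positive multiple of $s_i^{2r}$ that makes its integral one. $\square$

### B.2 Proofs for Section 3

*Proof of Lemma 2.* We have $\dim K_j-\dim P_j=\dim(\ker\iota)_j-\dim(\operatorname{coker}\iota)_j$. Under (5), the sum of these numbers up to degree $r$ grows at least quadratically. So for large $r$,

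$$\sum_{j=1}^r\dim P_j<\sum_{j=1}^r\dim K_j-kd(r+1).\tag{19}$$

The numbers and degrees of the generators and relations of $P$ are fixed by the system. By generic freeness and Noetherian induction, such modules have only finitely many Hilbert functions. Thus one lower bound on $r$ works for all jets satisfying (5).

Consider the differential of the truncated equations with respect to the coefficients of $f$ and $v$. Filter its kernel by the lowest degree $j$ that occurs in the perturbation, where degree $j-e$ in $v$ counts as $j$. The lowest order part of a kernel element is annihilated by the operators defining $P$. So the kernel has dimension at most $\sum_{j=1}^r\dim P_j$.

Let $Z$ be the semialgebraic set of solution jets at which this kernel has dimension less than the right side of (19). It contains all jets satisfying (5). The remaining variables are the at most $2kd(r+1)$ coefficients of functions of one variable. By the implicit function theorem, $Z$ is locally contained in a manifold of dimension less than

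$$\sum_{j=1}^r\dim K_j-kd(r+1)+2kd(r+1)=\dim J^r .$$

Its projection to $J^r$ is therefore semialgebraic of lower dimension. $\square$

*Proof of Lemma 3.* By (18), $K$ has projective dimension at most one. The Auslander–Buchsbaum formula gives $\operatorname{depth}K\ge d-1\ge2$. Since the ground field is infinite, there is a regular sequence of two linear forms.

Applied to localizations, the same formula shows that all associated primes of $K$ have height at most one. If $c<d$, then at each prime of height one some maximal minor is a unit, so $K$ is free there. Hence $0$ is the only associated prime. This uses only that the minors have no common factor. If $c=d$, the irreducible polynomial $\Delta$ annihilates $K$, so $(\Delta)$ is the only associated prime. The annihilator of a nonzero element lies in an associated prime, and the claim follows. $\square$

### B.3 Proof for Section 4

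*Proof of Lemma 5.* Following Gromov's idea, we construct a left inverse of the adjoint. For an $\mathbb R^c$-valued function $\mu$, define the one-form

$$\theta=-p_0^{-1}\,Dg^\top\operatorname{Div}\Big(\sum_j\mu_j\nabla\Phi_j(Dg)\Big),$$

where the divergence acts on rows. For compactly supported $\chi$, two integrations by parts give

$$\int\mu\cdot\mathcal D_g\chi\,ds=\int\theta\wedge d\chi\wedge dy=\int d\theta\wedge\chi\wedge dy.$$

So the formal adjoint is $\mathcal D_g^*\mu=\pm\,d\theta\wedge dy$.

Consider the augmented system $\mathcal D_f^*\mu=0$, of order three, with $v=\mu$ and $e=1$. Let $\nu_1,\dots,\nu_c$ be the generators belonging to $\mu$, and let $\lambda_u=A^{-\top}\nabla\ell_u$. The additional relations in the symbol module are the components of

$$\xi\wedge\vartheta\wedge\lambda_1\wedge\dots\wedge\lambda_{w-2},\qquad\text{where }\ \vartheta=\sum_j\nu_j\,n_j\xi+\sum_j\mu_j(0)\,H_j(a\xi^\top)\,\xi .$$

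Since $M$ is curved, the polynomials (4) are independent for all $\lambda$ outside a proper algebraic set, and hence at generic points. In particular $\beta\ne0$, so the vectors $n_j\xi$, $\xi$, $\lambda_u$ are independent over $\mathbb R(\xi)$. In $P\otimes\mathbb R(\xi)$, the relations say that $b^\top\vartheta=0$ for every $b\in\mathbb R(\xi)^d$ orthogonal to $\xi$ and all $\lambda_u$.

Choosing $b$ with $b^\top n_j\xi=\delta_{jl}$ expresses $\nu_l$ through $a$. So $\operatorname{coker}\iota$ is a torsion module. Choosing $b=\beta$ shows that a nonzero multiple of

$$\kappa=\sum_j\mu_j(0)\,H_j(a\xi^\top,\beta\xi^\top)\in K$$

lies in $\ker\iota$. The homomorphism $K\to S$, $a\mapsto\beta$, sends $\kappa$ to the combination of the polynomials (4) with coefficients $\mu_j(0)$. If $\mu(0)\ne0$, then $\kappa$ is not a torsion element. In that case $\operatorname{Kdim}\ker\iota=d$ and (5) holds. By Lemma 2, at generic points every jet of a solution has $\mu(0)=0$.

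Let $W$ be the matrix that maps the $(r-1)$-jet of $\mu$ to the $(r-3)$-jet of $\mathcal D_g^*\mu$. It depends rationally on the $r$-jet of $(g,p)$. We have shown that, at generic elements of $J^r$, the evaluation $\mu\mapsto\mu(0)$ vanishes on $\ker W$. After discarding another set of lower dimension, the rank of $W$ is locally constant on $J^r$. Hence the evaluation equals $EW$ for a matrix $E$ that depends smoothly on the jet, locally in $J^r$.

Extend $E$ smoothly to nearby jets outside $J^r$. It defines a differential operator $\mathcal E_g^*$, and the coefficients of $\mathcal E_g^*\mathcal D_g^*-\mathrm{Id}$ vanish on $J^r$. By Lemma 1 and Hadamard's lemma, they are linear combinations, with smooth coefficients, of the derivatives of $\Phi(Dg)$ of order less than $r$. Taking adjoints gives (14).

For the last claim, note that $\mathcal D_f(\chi-\mathcal E_f\mathcal D_f\chi)=0$ for every $\chi$. Suppose that $X_\chi=X_{\mathcal E_f\mathcal D_f\chi}$ for all $\chi$ supported in the ball. Then, for a fixed $j_0$, the $j$-jet of $X_\chi$ at the center is a linear function of the $(j+j_0)$-jet of $\mathcal D_f\chi$. These $j$-jets therefore span a space of dimension at most $c\binom{j+j_0+d}{d}$.

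However, every field

$$\sum_{i<m}\big(\partial_{z_m}\psi_i\,\partial_{z_i}-\partial_{z_i}\psi_i\,\partial_{z_m}\big)$$

is of the form $X_\chi$, and its first $m-1=c+1$ components have arbitrary jets. So the dimension is at least $(c+1)\binom{j+d}{d}$. This is a contradiction for large $j$. Hence some $\chi-\mathcal E_f\mathcal D_f\chi$ has the required properties. $\square$
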